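# STOCHASTIC FORWARD-DOUGLAS-RACHFORD SPLITTING SAMPLES LOG-CONCAVE MEASURES WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic forward-Douglas-Rachford method for a coercive sum $f+g+h$ of convex functions on a Euclidean space, with $h$ smooth, a constant step $\gamma$, and Gaussian gradient noise of variance $2/\gamma$. As $n\to\infty$ and then $\gamma\to0$, the time-averaged law of the iterates converges to the Gibbs measure of the sum on the affine hull of its domain. This requires no constraint qualification, no Lipschitz continuity of $f$ or $g$, and no knowledge of the hull. Alternating projections and Moreau–Yosida smoothing both fail on a three-dimensional example. The number of iterations is polynomial in the inverse accuracy when $f$ and $g$ are semialgebraic. If $h$ is strongly convex and the relative interiors of the domains meet, the last iterate reaches Wasserstein accuracy $\varepsilon$ in $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ steps.

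**Key words.** three-operator splitting, Langevin algorithm, log-concave measure, constraint qualification, facial reduction

**AMS subject classifications.** 47H05, 60J22, 65C05, 90C25

## 1. Introduction

Forward-Douglas-Rachford splitting [3, 8, 17] minimizes a sum of three convex functions using one gradient and two separate proximity operators per iteration. Cevher, Vũ and Yurtsever [6] introduced its stochastic version, SFDR. They recover a minimizer by making either the noise or the step size vanish.

For the gradient method there is another useful regime. With step $\gamma$ and noise of variance $2/\gamma$ it becomes the Langevin algorithm, which approximately samples the Gibbs measure of the objective. Projected and proximal variants accommodate one extended-valued term [4, 13, 20]. Two such terms raise a new difficulty, since their domains may touch tangentially along a set of unknown dimension. We ask what SFDR computes in this regime, and show that it solves the following problem.

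**Problem 1.** Let $\mathcal H$ be a Euclidean space of dimension $d$, and let $f,g\colon\mathcal H\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. Let $h\colon\mathcal H\to\mathbb R$ be $\mu$-strongly convex, where $\mu=0$ is allowed, with an $L$-Lipschitz gradient. Suppose that $K=\operatorname{dom}f\cap\operatorname{dom}g$ is nonempty and that $F=f+g+h$ is coercive. Using only $\operatorname{prox}_{\gamma f}$, $\operatorname{prox}_{\gamma g}$ and $\nabla h$, sample from the probability measure
$$\pi(\mathrm dx)=Z^{-1}e^{-F(x)}\,\mathrm dx,$$
where $\mathrm dx$ is the Lebesgue measure of the affine hull of $K$ (a unit mass if $K$ is a point).

Coercivity is exactly the condition for $\pi$ to exist. Problem 1 includes, for instance, the uniform distribution on any nonempty bounded intersection of two closed convex sets.

The method succeeds because it accumulates the differences between the two proximal outputs, which forces their long-run means to agree. Random points of $\operatorname{dom}f$ and $\operatorname{dom}g$ with a common mean must lie in the smallest faces of these sets that contain $K$. The relative interiors of those faces always meet. Thus SFDR carries out facial reduction [2] by itself.

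Section 2 contains the notation and four lemmas. Section 3 proves convergence in distribution and shows that it fails without the dual variable. Section 4 gives rates in the strongly convex case.

## 2. Notation, Background and Preliminary results

We write $W_2$ for the quadratic Wasserstein distance and $\mathrm{KL}$ for relative entropy. The distance
$$d_{\rm BL}(\nu,\nu')=\sup\{|\nu(\phi)-\nu'(\phi)| : |\phi|\le1,\ \phi\text{ is 1-Lipschitz}\}$$
metrizes weak convergence. A random vector used as an argument stands for its law. The letters $C$ and $c$ denote positive constants that depend only on $f,g,h$ and the initial point, and may change from line to line. We use Gaussian concentration: a $\lambda$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies
$$\mathsf P(\psi-\mathbf E\psi>s)\le e^{-s^2/(2\lambda^2)}\qquad(s>0).\tag{1}$$

The algorithm commutes with translations, so in the general proofs we assume $0\in\operatorname{ri}K$. Set
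$$V=\operatorname{span}K,\qquad m=\dim V,\qquad V_f=\operatorname{cone}(\operatorname{dom}f)\cap(-\operatorname{cone}(\operatorname{dom}f)),$$
and define $V_g$ likewise. These are linear subspaces, and $V_f\cap V_g=V$. Let $P,P^\perp,P_f,P_g$ be the projectors onto $V,V^\perp,V_f,V_g$.

The restrictions $f|_{V_f}$ and $g|_{V_g}$ are finite near $0$. Hence there is $r_0>0$ such that $f|_{V_f}$, $g|_{V_g}$ and $h$ have finite suprema $f^\sharp,g^\sharp,h^\sharp$ on the closed ball of radius $r_0$ about $0$. Put
$$\Gamma=f^\sharp+g^\sharp+h^\sharp-\min F\ge0.$$

For a law with density $\varphi$ on $V$, let $H=\int\varphi\log\varphi$. Since $F\ge c\|\cdot\|-C$ and $f,g,h$ have affine minorants, $\pi$ has moments of all orders, $f,g,h$ are $\pi$-integrable, and $H(\pi)+\pi(F)=-\log Z$.

**Lemma 1** [9, Lemma 5]. *Let $X$ be a square integrable random vector of $V$, and let $\xi$ be an independent standard Gaussian vector of $V$. If $\nu$ is a law on $V$ with finite second moment and $H(\nu)<+\infty$, then for every $\gamma>0$,*
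$$W_2^2(X+\sqrt{2\gamma}\,\xi,\nu)\le W_2^2(X,\nu)-2\gamma\big(H(X+\sqrt{2\gamma}\,\xi)-H(\nu)\big).$$

The next lemma is a weak form of the known linear convergence of Douglas-Rachford splitting for two subspaces [1].

**Lemma 2.** *Set $\mathcal G=(V_f+V_g)\cap V^\perp$ and $T=P_fP_g+(\mathrm{Id}-P_f)(\mathrm{Id}-P_g)$. Then $P_f$ and $P_g$ map $V^\perp$ into $\mathcal G$, $T\mathcal G\subset\mathcal G$, and $\|T|_{\mathcal G}\|<1$. With $\kappa=(1-\|T|_{\mathcal G}\|)^{-1}$,*
$$(\forall x\in V_g)(\forall y\in V_f)\qquad \operatorname{dist}(x,V)\le\kappa\|x-y\|.$$

*Proof.* The inclusions follow from $V\subset V_f\cap V_g$. We have
$$\|Tz\|^2=\|P_fP_gz\|^2+\|(\mathrm{Id}-P_f)(\mathrm{Id}-P_g)z\|^2\le\|z\|^2.$$
Equality forces $P_gz\in V$ and $z-P_gz\in(V_f+V_g)^\perp$, hence $z\in\mathcal G^\perp$. Thus $\|T|_{\mathcal G}\|<1$. Finally, $z=P^\perp x$ lies in $V_g\cap\mathcal G$, so $\|x-y\|\ge\|z-P_fz\|=\|z-Tz\|\ge\|z\|/\kappa$. ∎

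For $y\in\operatorname{dom}f$, let $\Delta_f(y)$ be the distance from $(y,f(y))$ to the closed convex set $\mathcal C_f=\operatorname{epi}f\cap(V_f\times\mathbb R)$. In particular, $\Delta_f(y)\ge\operatorname{dist}(y,V_f)$. Define $\mathcal C_g$ and $\Delta_g$ in the same way. We call a function semialgebraic if its epigraph is semialgebraic.

**Lemma 3.** *Fix $R>|f(0)|+|g(0)|$. Let $\vartheta_R(\delta)$ be the supremum of $\mathbf E[\Delta_g(x)+\Delta_f(y)]$ over all random pairs $(x,y)$ such that*
$$\mathbf E\big[\|x\|+\|y\|+|g(x)|+|f(y)|\big]\le R,\qquad\|\mathbf E[x-y]\|\le\delta.$$
*Then $\vartheta_R$ is finite and nondecreasing, and the following hold.*

(i) *$\vartheta_R(\delta)\to0$ as $\delta\downarrow0$.*

(ii) *If $f$ and $g$ are semialgebraic, then $\vartheta_R(\delta)=O(\delta^\sigma)$ for some $\sigma>0$.*

(iii) *If $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\varnothing$, then $\operatorname{dom}f\subset V_f$, $\operatorname{dom}g\subset V_g$, and $\vartheta_R=0$.*

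*Proof.* By symmetry it suffices to treat $\Delta_f$. Write $\mathbf y=(y,f(y))$ and $\mathbf p=(0,f(0))\in\mathcal C_f$. Finiteness follows from $\Delta_f(y)\le\|\mathbf y-\mathbf p\|$, and monotonicity is clear.

(i): Let $\Theta(\delta)$ be the maximum of $\operatorname{dist}(b,V_f)$ over the compact set of triples $(b,b',b'')$ with
$$\|b\|,\ \|b'\|,\ \|b''\|,\ f(b),\ f(b'),\ g(b'')\le2R,\qquad\|b+b'-b''\|\le\delta.$$
If $\delta=0$, then $b''/2=(b+b')/2\in K$, so $-b''\in V\subset V_f$. Therefore both $b$ and $-b=b'-b''$ belong to $\operatorname{cone}(\operatorname{dom}f)$, that is, $b\in V_f$. By compactness, $\Theta(\delta)\to0$ as $\delta\downarrow0$.

Given an admissible pair $(x,y)$ and a unit vector $u\perp V_f$, take
$$b=\mathbf E[y\,1_{\{\langle u\mid y\rangle>0\}}],\qquad b'=\mathbf E[y\,1_{\{\langle u\mid y\rangle\le0\}}],\qquad b''=\mathbf E x.$$
By Jensen's inequality this triple is admissible, so $\mathbf E\langle u\mid y\rangle_+\le\Theta(\delta)$. Summing over an orthonormal basis of $V_f^\perp$ and its negative gives
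$$\mathbf E\operatorname{dist}(y,V_f)\le2d\,\Theta(\delta).\tag{2}$$

Next, for every $\varepsilon>0$ there is a finite $\Lambda\ge0$ such that
$$(\forall y\in\operatorname{dom}f)\qquad\Delta_f(y)\le\varepsilon(1+\|\mathbf y\|)+\Lambda\operatorname{dist}(y,V_f).\tag{3}$$
Otherwise, let $y_j$ violate (3) with $\Lambda=j$. Then $\operatorname{dist}(y_j,V_f)=o(1+\|\mathbf y_j\|)$. A cluster point of $(\mathbf y_j)$ would lie in $\mathcal C_f$, contradicting $\Delta_f(y_j)>\varepsilon$. Hence $\|\mathbf y_j\|\to\infty$. Along a subsequence, $\mathbf y_j/\|\mathbf y_j\|$ tends to a recession direction $\mathbf u\in V_f\times\mathbb R$ of $\operatorname{epi}f$. Then $\mathbf p+\|\mathbf y_j\|\mathbf u\in\mathcal C_f$, so $\Delta_f(y_j)=o(\|\mathbf y_j\|)$, again a contradiction.

Let $\Lambda(\varepsilon)$ be the least constant in (3). By (2),
$$\mathbf E\Delta_f(y)\le\varepsilon(1+R)+2d\,\Lambda(\varepsilon)\Theta(\delta),\tag{4}$$
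which proves (i).

(ii): By the Tarski–Seidenberg theorem, $\Theta$ and $\Lambda$ are semialgebraic functions of one variable. Near $0^+$, such a function either vanishes or is asymptotic to a multiple of a power. Thus $\Theta(\delta)=O(\delta^{\sigma_1})$ and $\Lambda(\varepsilon)=O(\varepsilon^{-\sigma_2})$ with $\sigma_1,\sigma_2>0$. Take $\varepsilon=\delta^{\sigma_1/(1+\sigma_2)}$ in (4).

(iii): Here $0\in\operatorname{ri}K=\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g$, so $V_f$ and $V_g$ are the spans of the two domains. ∎

To a step size $\gamma$ we associate
$$\ell=\log(1/\gamma),\qquad M=\sqrt d+3\sqrt\ell,\qquad\rho=\kappa M\sqrt{2\gamma},\qquad t=24\kappa\rho/r_0.$$
Fix $\gamma_0\in\left]0,1/4\right]$ such that $\gamma L\le1/2$ and $(m+\Gamma+2)t\le1$ for all $\gamma\le\gamma_0$. For these steps, $\ell\ge1$, $t\le1/2$, $\gamma\le\rho$, and $18\gamma\ell\le\rho^2\le C\gamma\ell$.

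The algorithm evaluates $f,g,h$ at three different points, none of which need belong to $K$. The last lemma shows that their free energy still controls the distance to $\pi$.

**Lemma 4.** *Let $\gamma\le\gamma_0$. Let $x,y,v$ be square integrable random vectors such that $g(x)$ and $f(y)$ are integrable and $H(Pv)$ is finite. Set*
$$\Delta=\Delta_g(x)+\Delta_f(y),\qquad e=\big(\|v-x\|+\|v-y\|-4\rho\big)_+,$$
$$\mathcal E=H(Pv)+\mathbf E\Big[g(x)+f(y)+h(v)+\frac{e^2}{12\gamma}\Big]+\log Z,$$
*and $\mathcal E^+=\mathcal E+2(\rho/\gamma)\mathbf E\Delta+(m+\Gamma)t+2\gamma$. Then*
$$\mathcal E^+\ge0\qquad\text{and}\qquad d_{\rm BL}(x,\pi)\le4\sqrt{\mathcal E^+}+C\rho.$$

*Proof.* Project $(x,g(x))$ onto $\mathcal C_g$ and $(y,f(y))$ onto $\mathcal C_f$, and let $\hat x\in V_g$ and $\hat y\in V_f$ be the first components. Then $g(\hat x)+f(\hat y)\le g(x)+f(y)+\Delta$. Define
$$b=\|v-x\|+\|v-y\|+\Delta,\qquad N=\max\{1,\lceil b/(8\rho)\rceil\},\qquad S=\frac{Pv}{1+Nt}.$$
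Since $\|v-\hat x\|+\|v-\hat y\|\le b$, Lemma 2 gives $\|v-Pv\|\le(1+\kappa)b$. Hence $v,x,\hat x,\hat y$ all lie within distance $3\kappa b\le Ntr_0$ of $Pv$. Applying convexity to
$$S=\frac1{1+Nt}\,\hat y+\frac{Nt}{1+Nt}\cdot\frac{Pv-\hat y}{Nt}$$
gives $(1+Nt)f(S)\le f(\hat y)+Ntf^\sharp$. Add the analogous inequalities for $(g,\hat x)$ and $(h,v)$, and use $F(S)\ge\min F$. This yields
$$F(S)\le g(x)+f(y)+h(v)+\Delta+Nt\Gamma.\tag{5}$$

If $N>1$, then $b>8\rho$ and $e+\Delta\ge b-4\rho>b/2$. Thus $\max\{e,\Delta\}/(2\rho)>b/(8\rho)\ge N-1\ge1$. In all cases, therefore,
$$N-1\le\frac{e^2}{4\rho^2}+\frac\Delta{2\rho},\qquad\text{and so}\qquad3\ell(N-1)\le\frac{e^2}{12\gamma}+\frac\rho\gamma\Delta.\tag{6}$$

Let $\varphi$ be the density of $Pv$. With respect to the product of counting and Lebesgue measure, the density of $(N,S)$ at $(j,s)$ is at most $(1+jt)^m\varphi((1+jt)s)$. Let $\lambda$ be the law $\lambda_j=(1-\gamma)\gamma^{j-1}$ on the positive integers. Then
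$$\mathrm{KL}(S|\pi)\le\mathrm{KL}\big((N,S)\,|\,\lambda\otimes\pi\big)\le H(Pv)+\mathbf E\big[F(S)+mNt+\ell(N-1)\big]+2\gamma+\log Z.$$
Using (5), (6), $(m+\Gamma)t\le1$ and $\ell+2\le3\ell$, we obtain
$$\mathrm{KL}(S|\pi)+\mathbf E[N-1]\le\mathcal E^+.$$
In particular $\mathcal E^+\ge0$. On $\{N=1\}$ we have $\|x-(1+t)S\|\le tr_0$. Pinsker's inequality now gives
$$d_{\rm BL}(x,\pi)\le tr_0+2\mathsf P(N>1)+\sqrt{2\,\mathrm{KL}(S|\pi)}+t\,\pi(\|\cdot\|),$$
and the claim follows from $\mathsf P(N>1)\le\min\{1,\mathcal E^+\}$. ∎

## 3. Convergence in distribution

We first prove the main theorem, and then examine the role of the dual variable.

### 3.1. SFDR with Langevin noise

Let $z_0\in\mathcal H$, and let $(\xi_n)_{n\in\mathbb N}$ be independent standard Gaussian vectors of $\mathcal H$. Up to the names of $f$ and $g$, the following is [6, Algorithm 2] with unit relaxation, no preconditioner, and a particular unbiased estimate $r_n$.

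> **Algorithm 1** (SFDR with Langevin noise)
>
> **for** $n=0,1,2,\ldots$ **do**
>
> $\quad x_n=\operatorname{prox}_{\gamma g}z_n$
>
> $\quad r_n=\nabla h(x_n)-\sqrt{2/\gamma}\,\xi_n$
>
> $\quad y_n=\operatorname{prox}_{\gamma f}(2x_n-z_n-\gamma r_n)$
>
> $\quad z_{n+1}=z_n+y_n-x_n$
>
> **end for**

Let $\nu_n^\gamma$ be the law of $x_\tau$, where $\tau$ is uniform on $\{0,\ldots,n-1\}$ and independent of the noise.

**Theorem 5.** *In the setting of Problem 1, there are a constant $C$ and a nondecreasing function $\vartheta$ with $\vartheta(0^+)=0$, depending only on $f,g,h,z_0$, such that for all $\gamma\le\gamma_0$ and $n\ge1/\gamma$,*
$$d_{\rm BL}(\nu_n^\gamma,\pi)^2\le C\,\mathcal R_{n,\gamma},\qquad\mathcal R_{n,\gamma}=\sqrt{\gamma\ell}+\frac1{n\gamma}+\sqrt{\frac\ell\gamma}\;\vartheta\Big(\sqrt{\frac\gamma n}\Big).\tag{7}$$
*Moreover, the following hold.*

(i) *With no further assumption,*
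$$\limsup_{n\to\infty}d_{\rm BL}(\nu_n^\gamma,\pi)\le C\big(\gamma\log(1/\gamma)\big)^{1/4}.$$

(ii) *If $f$ and $g$ are semialgebraic, then $\vartheta(\delta)=O(\delta^\sigma)$ for some $\sigma>0$ depending on the problem. Hence, for a suitable $\gamma$, accuracy $\varepsilon$ is reached in a number of iterations polynomial in $1/\varepsilon$.*

(iii) *If $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\varnothing$, then $\vartheta=0$.*

*Proof.* Set
$$w_k=z_k-x_k,\qquad x_k^+=x_k-\gamma\nabla h(x_k),\qquad v_k=x_k^++\sqrt{2\gamma}\,\xi_k,\qquad a_k=v_k-w_k-y_k.$$
Then $w_k\in\gamma\partial g(x_k)$, $a_k\in\gamma\partial f(y_k)$ and $z_{k+1}=y_k+w_k$.

These vectors are Lipschitz functions of the noise, so they have all moments. The variables $g(x_k)$ and $f(y_k)$ are integrable: use an affine minorant from below and the subgradient inequality at $0$ from above. Also $Pv_k$ has a bounded density, so $H(Pv_k)$ is finite. We denote by $\Delta_k,e_k,\mathcal E_k$ the quantities of Lemma 4 for $(x_k,y_k,v_k)$.

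Any vectors with $z=x+w$ and $v=y+a+w$ satisfy
$$\begin{aligned}\|x\|^2+\|w\|^2&=\|z\|^2-2\langle x\mid w\rangle,\\ \|y+w\|^2&=\|v\|^2+\|w\|^2-\|v-y\|^2-2\langle y\mid a\rangle.\end{aligned}\tag{8}$$
Since $\gamma L\le1/2$, convexity and the descent lemma give, for every $u\in\mathcal H$,
$$\begin{aligned}\|x_k^+-u\|^2&\le(1-\gamma\mu)\|x_k-u\|^2-2\gamma\big(h(x_k^+)-h(u)\big)-\tfrac12\|x_k^+-x_k\|^2,\\ \mathbf Eh(v_k)&\le\mathbf Eh(x_k^+)+\gamma Ld.\end{aligned}\tag{9}$$

*Step 1: the iterates approach the minimal faces.* Define
$$\Psi(x,y,v)=g(x)+f(y)+h(v)+\|v-x\|^2+\|v-y\|^2.$$
Combine (8), the subgradient inequalities at $0$, and (9) with $u=0$. Since $2\gamma\le1/2$, we get
$$\mathbf E\|z_{k+1}\|^2+2\gamma\,\mathbf E\Psi(x_k,y_k,v_k)\le\mathbf E\|z_k\|^2+2\gamma\big(F(0)+2d\big).\tag{10}$$
If $\Psi$ is bounded above on a ray from the origin, the quadratic terms force the ray to lie in the diagonal, where $\Psi=F$. Coercivity of $F$ excludes this, so the convex function $\Psi$ satisfies $\Psi\ge c\|\cdot\|-C$. With the affine minorants of $f,g,h$, it follows that
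$$\|x\|+\|y\|+|g(x)|+|f(y)|\le C\big(\Psi(x,y,v)+C\big).$$
Sum (10) and use $n\gamma\ge1$. This shows that $\mathbf E\|z_n\|^2\le Cn\gamma$, and that $(x_\tau,y_\tau)$ satisfies the first condition of Lemma 3 with $R$ independent of $n$ and $\gamma$. Furthermore,
$$\|\mathbf E[y_\tau-x_\tau]\|=\|\mathbf Ez_n-z_0\|/n\le C\sqrt{\gamma/n}.$$
Setting $\vartheta(\delta)=\vartheta_R(C\delta)$, we conclude that
$$\frac1n\sum_{k<n}\mathbf E\Delta_k\le\vartheta\big(\sqrt{\gamma/n}\big).\tag{11}$$

*Step 2: a linear companion for the transverse noise.* Let $\eta_k=1_{\{\|\xi_k\|\le M\}}P^\perp\xi_k$, which is centered by symmetry. By (1), $\mathsf P(\|\xi_k\|>M)\le\gamma^2$, so the Cauchy–Schwarz inequality gives
$$\mathbf E\big[\|\xi_k\|^21_{\{\|\xi_k\|>M\}}\big]\le(d+1)\gamma.\tag{12}$$
Starting from $z_0'=0$, define
$$\begin{gathered}x_k'=P_gz_k',\qquad w_k'=z_k'-x_k',\qquad v_k'=x_k'+\sqrt{2\gamma}\,\eta_k,\\ y_k'=P_f(v_k'-w_k'),\qquad a_k'=v_k'-w_k'-y_k',\qquad z_{k+1}'=y_k'+w_k'.\end{gathered}$$
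These vectors lie in $V^\perp$, with $w_k'\perp V_g$ and $a_k'\perp V_f$. Since $z_{k+1}'=Tz_k'+\sqrt{2\gamma}P_f\eta_k$, Lemma 2 gives $z_k'\in\mathcal G$ and $\|z_k'\|\le\rho$. As $\|x_k'-w_k'\|=\|z_k'\|$, it follows that
$$\|x_k'\|,\|w_k'\|\le\rho,\qquad\|y_k'\|,\|a_k'\|\le2\rho,\qquad\|v_k'-y_k'\|\le3\rho.\tag{13}$$

*Step 3: a free energy inequality.* Let $\pi_t$ be the image of $\pi$ under multiplication by $1-t$, and set
$$\Phi_k=W_2^2(Pz_k,\pi_t)+\mathbf E\|P^\perp z_k-z_k'\|^2.$$
Put $\bar f=(1-t)\pi(f)+tf^\sharp$, and define $\bar g,\bar h$ likewise. Since $H(\pi_t)=H(\pi)-m\log(1-t)$,
$$\bar f+\bar g+\bar h+H(\pi_t)\le-\log Z+(\Gamma+2m)t.\tag{14}$$
Let $Y\sim\pi_t$, and let $b$ be any random vector of $V_f$ with $\|b\|\le3\rho$. As $3\rho\le tr_0$, convexity gives
$$\mathbf Ef(Y+b)\le\bar f.\tag{15}$$
The same holds for $g$ with $b\in V_g$, and for $h$ with $b\in\mathcal H$.

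Fix $k$. On an extension of the probability space, let $Y_1,Y_2\sim\pi_t$ be optimally coupled with $Pz_k$ and $Pv_k$, respectively. Set
$$\begin{gathered}\tilde x=x_k-x_k'-Y_1,\qquad\tilde w=w_k-w_k',\\ \tilde v=v_k-v_k'-Y_2,\qquad\tilde y=y_k-y_k'-Y_2,\qquad\tilde a=a_k-a_k'.\end{gathered}$$
Then $\Phi_k=\mathbf E\|\tilde x+\tilde w\|^2$, $\Phi_{k+1}\le\mathbf E\|\tilde y+\tilde w\|^2$, and $\tilde v=\tilde y+\tilde a+\tilde w$.

Test $w_k\in\gamma\partial g(x_k)$ at the point $Y_1+x_k'+\rho P_gw_k/\|P_gw_k\|$, with $0/0=0$. Since $\langle\tilde x\mid w_k'\rangle=\langle x_k\mid w_k'\rangle\le\rho\Delta_g(x_k)$, (8) and (15) yield
$$\mathbf E\|\tilde x\|^2+\mathbf E\|\tilde w\|^2\le\Phi_k-2\gamma\big(\mathbf Eg(x_k)-\bar g\big)-2\rho\mathbf E\|P_gw_k\|+2\rho\mathbf E\Delta_g(x_k).\tag{16}$$
In the same way, testing $a_k\in\gamma\partial f(y_k)$ at $Y_2+y_k'+\rho P_fa_k/\|P_fa_k\|$ yields
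$$\begin{aligned}\Phi_{k+1}\le{}&\mathbf E\big[\|\tilde v\|^2+\|\tilde w\|^2-\|\tilde v-\tilde y\|^2\big]-2\gamma\big(\mathbf Ef(y_k)-\bar f\big)\\&-2\rho\mathbf E\|P_fa_k\|+4\rho\mathbf E\Delta_f(y_k).\end{aligned}\tag{17}$$

To link these estimates, write $\mathbf E\|\tilde v\|^2=W_2^2(Pv_k,\pi_t)+\mathbf E\|P^\perp v_k-v_k'\|^2$. Apply Lemma 1 to the first term. For the second, use (12) and the fact that $P^\perp\xi_k-\eta_k$ is centered and independent of $(x_k,x_k')$. This gives
$$\mathbf E\|\tilde v\|^2\le\mathbf E\|x_k^+-x_k'-Y_1\|^2-2\gamma\big(H(Pv_k)-H(\pi_t)\big)+C\gamma^2.$$
Now (9) with $u=Y_1+x_k'$, together with (15), gives
$$\begin{aligned}\mathbf E\|\tilde v\|^2\le{}&(1-\gamma\mu)\mathbf E\|\tilde x\|^2-\tfrac12\mathbf E\|x_k^+-x_k\|^2\\&-2\gamma\big(\mathbf Eh(v_k)-\bar h+H(Pv_k)-H(\pi_t)\big)+C\gamma^2.\end{aligned}\tag{18}$$
Finally, (13) implies
$$e_k\le\|x_k^+-x_k\|+\|\tilde v-\tilde y\|+\sqrt{2\gamma}\,\|\xi_k\|1_{\{\|\xi_k\|>M\}},$$
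so $\tfrac16\mathbf Ee_k^2\le\tfrac12\mathbf E\|x_k^+-x_k\|^2+\tfrac12\mathbf E\|\tilde v-\tilde y\|^2+C\gamma^2$. Adding (16)–(18) and using (14), we arrive at
$$\Phi_{k+1}+D_k+2\gamma\,\mathcal E_k\le\Phi_k+C\gamma\rho+4\rho\,\mathbf E\Delta_k,\tag{19}$$
where
$$D_k=\mathbf E\big[\gamma\mu\|\tilde x\|^2+2\rho\|P_gw_k\|+2\rho\|P_fa_k\|+\tfrac12\|\tilde v-\tilde y\|^2\big]\ge0.$$

*Step 4: conclusion.* Since $H$ is convex, the quantity $\mathcal E$ of the triple $(x_\tau,y_\tau,v_\tau)$ is at most $n^{-1}\sum_{k<n}\mathcal E_k$. Sum (19), and use (11) and $\Phi_0\le C$. We find $\mathcal E^+\le C\mathcal R_{n,\gamma}$ for this triple, and Lemma 4 gives (7). Assertions (i)–(iii) follow from (7) and the corresponding parts of Lemma 3. ∎

Since domains with empty interior are allowed, the product space technique of [17] extends the theorem to any number of terms.

**Corollary 6.** *Let $f_1,\ldots,f_p$ be proper, lower semicontinuous and convex, and let $h$ be as in Problem 1. Suppose that $F=h+\sum_if_i$ is proper and coercive, and let $\pi\propto e^{-F}$ on the affine hull of $\operatorname{dom}F$. With independent standard Gaussian vectors $\xi_{i,n}$, iterate*
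$$\begin{aligned}x_n&=\tfrac1p\textstyle\sum_iz_{i,n},\\ z_{i,n+1}&=z_{i,n}+\operatorname{prox}_{p\gamma f_i}\big(2x_n-z_{i,n}-\gamma\nabla h(x_n)+\sqrt{2p\gamma}\,\xi_{i,n}\big)-x_n.\end{aligned}$$
*Then (7) and Theorem 5(i) hold for all sufficiently small $\gamma$. The conclusion of (ii) holds if every $f_i$ is semialgebraic, and that of (iii) holds if $\bigcap_i\operatorname{ri}\operatorname{dom}f_i\ne\varnothing$.*

*Proof.* Equip $\mathcal H^p$ with the scalar product $p^{-1}\sum_i\langle x_i\mid y_i\rangle$. The diagonal is then isometric to $\mathcal H$, and $(\sqrt p\,\xi_{i,n})_i$ is a standard Gaussian vector. Apply Theorem 5 with $f,g,h$ replaced by $\sum_if_i(x_i)$, the indicator of the diagonal, and $p^{-1}\sum_ih(x_i)$. ∎

**Remark 7.** The closest earlier results are the following.

(i) Projected Langevin algorithms [4, 13] need the projection onto the whole constraint set. The splitting method of [19] treats several proximable terms under a bound on their subgradients. The analysis of [20] allows one extended-valued term, to which its Appendix D adds Lipschitz-type terms. The targets in these works have densities on the ambient space. We know of no earlier consistency theorem for a Langevin splitting method with two arbitrary extended-valued terms.

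(ii) The primal-dual Langevin algorithm analyzed in [5] also carries a dual variable. At a fixed ratio of dual to primal step, its continuous-time limit is biased in general.

(iii) Splitting the free energy along one iteration, by means of Lemma 1 and (9), is the method of [9]. Lemmas 3 and 4 and the companion process are what extend it to Problem 1.

(iv) Facial reduction originates in [2]; see [11] for its role in degenerate conic programs. Deterministic Douglas-Rachford splitting on pathological convex programs is studied in [18].

### 3.2. The role of the dual variable

Resetting the dual variable $(z_n-x_n)/\gamma$ to zero at every step gives the Passty-type scheme [16]
$$x_{n+1}=\operatorname{prox}_{\gamma g}\big(\operatorname{prox}_{\gamma f}(x_n-\gamma r_n)\big).\tag{20}$$
We test it on a semidefinite constraint with no strictly feasible point.

**Problem 2.** Let $\mathcal H$ be the space of symmetric $2\times2$ matrices with the Frobenius norm. Let $f$ be the indicator of the plane $\mathcal A=\{x:x_{22}=0\}$, let $g$ be the indicator of the positive semidefinite cone $\mathcal S$, and let $h=\|\cdot\|^2/2$. Then $K=\{\operatorname{diag}(s,0):s\ge0\}$, the measure $\pi$ is half-normal, and $\pi(\|\cdot\|^2)=1$.

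**Proposition 8.** *The following hold for Problem 2.*

(i) *For $\gamma\le1/2$, the iterates of (20) converge in law to a measure $\pi^\gamma$. As $\gamma\to0$, we have $\pi^\gamma(\|\cdot\|^2)\to3/2$ and $\liminf d_{\rm BL}(\pi^\gamma,\pi)>0$.*

(ii) *As $\lambda\to0$, the Moreau–Yosida approximation on $\mathcal A$, with density proportional to $\exp(-h-\operatorname{dist}(\cdot,\mathcal S)^2/(2\lambda))$, converges weakly to the law on $K$ with density proportional to $s^{1/2}e^{-s^2/2}$.*

(iii) *In Algorithm 1, $\sup_n\mathbf E\|z_n-x_n\|^2=+\infty$ for every $\gamma\le\gamma_0$.*

*Proof.* Use the isometric coordinates $s=y_{11}$ and $b=\sqrt2\,y_{12}$ on $\mathcal A$, and let $\omega=\sqrt{s^2+2b^2}$. The eigenvalues of $y$ are $(s\pm\omega)/2$, so $\delta=\operatorname{dist}(y,\mathcal S)=(\omega-s)/2$. Set $\alpha=\delta/\omega\in[0,1]$, with $\alpha=0$ at the origin. The function $\psi=\delta^2/2$ has a 1-Lipschitz gradient on $\mathcal A$, and
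$$G(y):=P_{\mathcal A}P_{\mathcal S}y=y-\nabla\psi(y)=\big(s+\alpha\delta,\ (1-\alpha)b\big).$$
We have $\alpha s=(1-2\alpha)\delta$ and $\alpha b^2=2(1-\alpha)\delta^2$. With $q(y)=s^2+b^2/2$, these identities give
$$q(G(y))=q(y)-\alpha\delta^2,\qquad\|\nabla\psi(y)\|^2=\alpha(2-\alpha)\delta^2.\tag{21}$$
By the descent lemma, $\psi(G(y))\le(1-\alpha)^2\psi(y)$. Since $\mathcal S$ is a cone, $\|G(y)\|^2\le\|P_{\mathcal S}y\|^2=\|y\|^2-\delta^2$.

(i): The inner iterates of (20) satisfy $y_{n+1}=(1-\gamma)G(y_n)+\sqrt{2\gamma}\,\zeta_n$, with $\zeta_n$ standard Gaussian in $\mathcal A$. This recursion is a strict contraction. It therefore converges in law to a stationary vector $y$ with all moments finite, and $\pi^\gamma$ is the law of $P_{\mathcal S}y$.

Stationarity of $\mathbf E\|y\|^2$, $\mathbf E\|y\|^4$ and $\mathbf Es$ gives, in turn,
$$\mathbf E\|y\|^2=O(1),\qquad\mathbf E\delta^2=O(\gamma),\qquad\mathbf E\|y\|^4=O(1),\qquad\mathbf E[\alpha\delta]=O(\gamma).$$
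Squaring the descent inequality and using $\|\nabla\psi\|^2\le2\psi$, we get for every $u\in\mathcal A$
$$\mathbf E\psi(u+\sqrt{2\gamma}\,\zeta_0)^2\le\psi(u)^2+C\gamma\psi(u)+C\gamma^2.$$
For $u=(1-\gamma)G(y)$ we have $\psi(u)^2\le(1-\alpha)\psi(y)^2$. Stationarity of $\mathbf E\psi^2$ thus gives $\mathbf E[\alpha\delta^4]=O(\gamma^2)$. By Hölder's inequality,
$$\mathbf E[\alpha\delta^2]\le\mathbf E[\alpha\delta]^{2/3}\,\mathbf E[\alpha\delta^4]^{1/3}=O(\gamma^{4/3}).$$
Now (21) yields $\mathbf Eq=(1-\gamma)^2\big(\mathbf Eq-O(\gamma^{4/3})\big)+3\gamma$, so $\mathbf Eq\to3/2$. Since $\mathbf Eb^2\le2\mathbf E[\omega\delta]\to0$ and $\mathbf E\delta^2\to0$, it follows that $\pi^\gamma(\|\cdot\|^2)\to3/2$. The fourth moments are bounded, so $\pi$ is not a weak cluster point of $(\pi^\gamma)$.

(ii): Substitute $b=\lambda^{1/4}u$ and use $\delta=b^2/(\omega+s)$ for $b\neq0$. The unnormalized density of $(s,u)$ converges almost everywhere to $1_{\{s>0\}}\exp(-s^2/2-u^4/(8s^2))$. For $\lambda\le1$ it is dominated by the integrable function $\exp\big(-s^2/2-u^4/(8(|s|+|u|)^2)\big)$. Integration in $u$ produces the factor $s^{1/2}$.

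(iii): Suppose the supremum is finite. By Step 1 of the proof of Theorem 5, the laws of $z_\tau$ are then tight. Hence the Feller chain $(z_n)$ has an invariant probability measure. Start the chain from this measure.

We have $(z_{n+1})_{22}=(z_n)_{22}-(x_n)_{22}$ and $(x_n)_{22}\ge0$, so stationarity forces $(x_n)_{22}=0$ almost surely for all $n$. On the other hand, given $z_0$, the vector $P_{\mathcal A}z_1=P_{\mathcal A}v_0$ is a nondegenerate Gaussian in $\mathcal A$. With positive probability, $(z_1)_{11}>0$ and $(z_1)_{12}\ne0$. Such a matrix has a positive eigenvalue with an eigenvector off the first axis. Its positive part $x_1$ therefore satisfies $(x_1)_{22}>0$, a contradiction. ∎

**Remark 9.**

(i) In Problem 2, $\Delta_f=0$ and $\Delta_g(x)\le\sqrt{2x_{11}x_{22}}+x_{22}$, while $\mathbf Ex_{22}=\mathbf E[x-y]_{22}$. Hence $\vartheta(\delta)=O(\sqrt\delta)$, and Algorithm 1 satisfies
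$$d_{\rm BL}(\nu_n^\gamma,\pi)^2\le C\sqrt\ell\,\big(\sqrt\gamma+(n\gamma)^{-1/4}\big).$$

(ii) Moreau–Yosida smoothing is the basis of the sampler in [10]. The extra weight in Proposition 8(ii) is of the kind familiar from Laplace's method [12] and from the Fixman potential for stiff constraints [14].

(iii) In [6, Theorem 11(iii)], which concerns decreasing steps, the dual variable is assumed bounded in mean square. By Proposition 8(iii), an analysis of Algorithm 1 under such an assumption could not cover Problem 2.

## 4. Convergence rate

When $h$ is strongly convex, we obtain Wasserstein bounds and a guarantee along a single trajectory.

**Theorem 10.** *Suppose that $\mu>0$ in Problem 1. After decreasing $\gamma_0$ if necessary, the following hold for Algorithm 1 and every $\gamma\le\gamma_0$.*

(i) *For every $n\ge1/\gamma$,*
$$\frac1n\sum_{k<n}W_2^2(x_k,\pi)\le C\mathcal R_{n,\gamma}.$$

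(ii) *For every $n\ge1/\gamma$, every 1-Lipschitz $\phi\colon\mathcal H\to\mathbb R$ and every $s>0$,*
$$\mathsf P\Big(\Big|\frac1n\sum_{k<n}\phi(x_k)-\pi(\phi)\Big|>C\sqrt{\mathcal R_{n,\gamma}}+s\Big)\le2e^{-\mu^2n\gamma s^2/4}.$$

(iii) *If also $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\varnothing$, then for every $n\in\mathbb N$,*
$$W_2^2(x_n,\pi)\le C\Big(e^{-\mu n\gamma/2}+\sqrt{\gamma\log(1/\gamma)}\Big).$$
*In particular, $W_2(x_n,\pi)\le\varepsilon$ after $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ iterations with a suitable step.*

*Proof.* We keep the notation of the proof of Theorem 5.

(i): Lemma 4 gives $\mathcal E_k\ge-C\rho-2(\rho/\gamma)\mathbf E\Delta_k$. Hence (19) implies
$$\Phi_{k+1}+D_k\le\Phi_k+C\gamma\rho+8\rho\,\mathbf E\Delta_k.\tag{22}$$
Moreover,
$$D_k\ge\gamma\mu\mathbf E\|\tilde x\|^2,\qquad W_2(x_k,\pi)\le(\mathbf E\|\tilde x\|^2)^{1/2}+C\rho.\tag{23}$$
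Summing (22) and using (11) proves (i).

(ii): Run the algorithm from $z_0$ with two deterministic noise sequences, and mark the second run with a hat. The map $\mathrm{Id}-\gamma\nabla h$ is $(1-\gamma\mu)$-Lipschitz, so
$$\|v_k-\hat v_k\|^2\le(1-\gamma\mu)\|x_k-\hat x_k\|^2+\frac2\mu\|\xi_k-\hat\xi_k\|^2.$$
Apply (8) to the differences of the two runs. By monotonicity of $\partial f$ and $\partial g$,
$$\|z_n-\hat z_n\|^2+\gamma\mu\sum_{k<n}\|x_k-\hat x_k\|^2\le\frac2\mu\sum_{k<n}\|\xi_k-\hat\xi_k\|^2.\tag{24}$$
Thus $n^{-1}\sum_{k<n}\phi(x_k)$ is a $\sqrt{2/(\mu^2n\gamma)}$-Lipschitz function of the noise. By (i), its mean is within $C\sqrt{\mathcal R_{n,\gamma}}$ of $\pi(\phi)$. The claim follows from (1).

(iii): By Lemma 3(iii), $\Delta_k=0$ and both domains lie in $V_f+V_g$. Adding a vector of $(V_f+V_g)^\perp$ to $z_0$ changes neither $x_k$ nor $y_k$. We may therefore assume $z_0\in V_f+V_g$, and then $\tilde w\in V_f+V_g$.

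On this subspace $\|P_f\cdot\|+\|P_g\cdot\|$ is a norm. Since $P_g\tilde w=P_gw_k$ and $P_f\tilde w=P_f(\tilde v-\tilde y)-P_fa_k$,
$$\|\tilde w\|\le C\max\{\|P_gw_k\|,\|P_fa_k\|,\|\tilde v-\tilde y\|\}.$$
Consequently,
$$\begin{aligned}2\rho\|P_gw_k\|+2\rho\|P_fa_k\|+\tfrac12\|\tilde v-\tilde y\|^2&\ge c\min\{\rho\|\tilde w\|,\|\tilde w\|^2\}\\&\ge\gamma\mu\|\tilde w\|^2-c^{-2}\mu^3\gamma^2\|\tilde w\|^4,\end{aligned}$$
provided $\gamma\mu\le c$. The last inequality is immediate when $\|\tilde w\|\le c\rho/(\gamma\mu)$. Otherwise its right side is negative, because $\rho^2\ge\gamma$. It follows that
$$D_k\ge\tfrac12\gamma\mu\,\Phi_k-C\gamma^2\mathbf E\|\tilde w\|^4.$$

Since $\|\operatorname{prox}_{\gamma g}0\|\le C$, nonexpansiveness gives $\|x_k\|,\|\tilde w\|\le\|z_k\|+C$. By (24), $\|z_k\|$ is a $\sqrt{2/\mu}$-Lipschitz function of the noise, uniformly in $k$ and $\gamma$. Hence (1) yields
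$$\mathbf E\|\tilde w\|^4\le C\big(1+(\mathbf E\|z_k\|)^4\big)\le C(1+\Phi_k^2).$$
Inequality (22) now becomes
$$\Phi_{k+1}\le(1-\gamma\mu/2)\Phi_k+C\gamma\rho+C\gamma^2\Phi_k^2.$$
Let $B\ge1$ bound $\Phi_0$ uniformly in $\gamma$. Choose $\gamma_0$ so that $C\rho+C\gamma B^2\le\mu B/2$ for $\gamma\le\gamma_0$. By induction $\Phi_k\le B$ for all $k$, and therefore
$$\Phi_k\le Be^{-\mu k\gamma/2}+C\rho.$$
Finally, $\mathbf E\|x_k\|\le C$ and $g$ has an affine minorant, so (16) gives $\mathbf E\|\tilde x\|^2\le\Phi_k+C\gamma$. The bound follows from (23). For the iteration count, take $\gamma$ of order $\varepsilon^4/\log(1/\varepsilon)$. ∎

**Remark 11.**

(i) Up to logarithms, the count in Theorem 10(iii) has the same dependence on $\varepsilon$ as the bound of [13, Theorem 2] for the projected Langevin algorithm. That result uses the projection onto the full constraint set, a nonempty interior, a potential that is Lipschitz on its domain, and a log-Sobolev inequality.

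(ii) Better dependence on $\varepsilon$ is known for more regular targets [20, 21]. Other approaches to composite and constrained sampling are developed in [7, 15].

(iii) Our constants depend on the instance, and we do not claim that the exponent $1/4$ in Theorem 5(i) is optimal. Without a constraint qualification our results concern time averages; convergence of the last iterate in that case is not addressed.
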